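# On the Emergence of In-context Generation: Compositionality Forbids Gradual Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model pretrained on data in which only a few topics repeat can learn to generate in context on topics it has never seen. In experiments this ability appears suddenly as the share of repeated topics grows. This paper shows that compositionality forces such abruptness, whatever the architecture. Topics are tuples of $M$ subtopics, and we consider every learner that respects the symmetries of these tuples, is not hurt by more repeated topics, and gains nothing from topics it has already mastered. We prove that no such learner generalizes gradually as $M\to\infty$. Either its learning curve has a sharp threshold, or, with probability bounded away from zero, a single repeated topic unlocks a constant fraction of all topics. The bound is uniform in the share of repeated topics, which may be exponentially small. The conclusion fails for every fixed $M$. For symmetric analytic networks, including Transformers, we also locate the transition: the behavior on almost all topics becomes locally determined when the number of repeated topics passes the generic Jacobian rank, and on almost none before.

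## 1 Introduction

In-context generation (ICG) is the ability to read a few paragraphs on one topic and write another on the same topic. The paper *On the In-context Generation of Language Models* (Anonymous), which we call the source paper, derives this ability for topics that repeat within pretraining documents. Its experiments then expose a phenomenon that its theory does not cover:

1. Transformers also acquire ICG on topics that never repeat, or never appear at all.
2. This generalization is absent at a low proportion of repeated topics, and switches on at a threshold.
3. The threshold depends on compositionality. For the largest model it falls from $1/64$ to $1/2048$ when topics have three subtopics instead of two.

The source paper leaves the theory of this generalization open. We study its most distinctive feature. A learner could conceivably pick up unseen topics a few at a time. Why should they arrive together?

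Related transitions are known in particular models. Raventós et al. (2023) observed a task diversity threshold for in-context regression. Lu et al. (2025) derived one for linear attention, and Cagnetta and Christensen (2026) for a unigram topic model. Lubana et al. (2025) modeled emergence by percolation. Abedsoltan et al. (2025) and Mahajan et al. (2025) showed that few training combinations suffice for specific compositional learners. These analyses leave open whether a different learner on the same data could be gradual.

We rule this out for all learners that form a symmetric closure operator on topics:

1. **Gradual generalization is impossible (Theorem 1).** Suppose the expected fraction of mastered topics stays away from 0 and 1 while the repeated set grows by a factor $e^w$. Then the expected largest gain from one topic is at least $e^{-C/w^3}-1/M$.
2. **Rank locates the threshold (Theorem 2).** If mastery is linear or algebraic dependence of rank $k$, the transition occurs at $(1+o(1))k$ repeated topics.

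To our knowledge both are also new as sharp threshold theorems. The usual symmetry argument (Talagrand, 1994; Friedgut and Kalai, 1996) bounds $w$ by $O(\log(1/p)/\log(MK))$, where $p$ is the proportion of repeated topics and $K$ is the number of subtopics per slot. Arguments of this kind give capacity theorems for symmetric codes of constant rate (Kudekar et al., 2017; Natarajan and Krishnan, 2023). The bound is empty when only polynomially many of the $K^M$ topics repeat. For small $p$, the theorems of Friedgut and Bourgain (Friedgut, 1999) and Keevash et al. (2024) apply, but one must first show that planting a few elements has little effect. This is normally done separately for each problem. Our main observation is that the closure property bounds the effect of planting by covariances between topics, and that the geometry of tuples then controls those covariances.

## 2 Settings

### 2.1 Pretrained Distribution

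As in the source paper, a topic has $M$ slots, each holding one of $K$ subtopics. The topic set is $B=[K]^M$, with size $n=K^M$ and Hamming distance $d(\cdot,\cdot)$. We assume $K\ge3$, and $K$ may depend on $M$ in any way. Let $G$ be the group generated by permutations of slots and permutations of the subtopics within a slot.

Give the topics independent uniform labels $U_\beta\in[0,1]$. The repeated set at proportion $p$ is
$$R_p=\{\beta\in B:U_\beta\le p\}.$$
A *run* is one realization of this growing family.

#### 2.1.1 Assumptions

We describe a learner by the set $\mathrm{cl}(R)\subseteq B$ of topics it masters when $R$ is the repeated set.

**Assumption 1 (monotonicity).** *We have $R\subseteq\mathrm{cl}(R)$, and $R\subseteq R'$ implies $\mathrm{cl}(R)\subseteq\mathrm{cl}(R')$.*

**Assumption 2 (idempotence).** *We have $\mathrm{cl}(\mathrm{cl}(R))=\mathrm{cl}(R)$.*

**Assumption 3 (symmetry).** *We have $\mathrm{cl}(gR)=g\,\mathrm{cl}(R)$ for all $g\in G$.*

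We call such a map a *closure learner*. Assumption 2 is natural for ICG. A model that has mastered a topic can write repeated documents on it, so receiving those documents tells it nothing new.

#### 2.1.2 Learner Types

For concreteness, take the following symmetric version of the source paper's data. Each pair of a slot and a subtopic has its own block of tokens, carrying a copy of one fixed Markov chain. The $M$ sub-paragraphs of a paragraph appear in uniformly random order. Then $G$ acts by permuting the vocabulary. Let $\pi^\beta$ be a model's in-context topic-repetition rate (ICTR): the probability that it continues a random prompt on $\beta$ with a paragraph on $\beta$.

1. **Guaranteed ICG.** Fix a class of models closed under vocabulary permutations, such as all Transformers with a given depth, width, head count, window and weight norm bound. Put $\beta\in\mathrm{cl}(R)$ if every model in the class with ICTR at least $0.65$ throughout $R$ also reaches $0.65$ on $\beta$. This is the closure algorithm of learning theory (Helmbold et al., 1990). Any other success criterion invariant under $G$ works as well.

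2. **Smoothed repetition priors.** Fit the repetition prior to $R$ by extended maximum likelihood in a log-linear family with a $G$-invariant feature space. The topics that receive positive mass, and so can be selected in context, form the smallest facial set containing $R$ (Fienberg and Rinaldo, 2012). Facial sets are closed under intersection, so this is a closure learner. It is one form of the smoothing mechanism that the source paper conjectures.

3. **Self-training.** Take any rule satisfying Assumptions 1 and 3. Add the mastered topics to the repeated set, and iterate until nothing changes.

4. **Rank learners.** Let $\mathrm{cl}$ be the closure of a $G$-invariant matroid on $B$. The main example is a Transformer with analytic activations and generic weights, where $\beta\in\mathrm{cl}(R)$ if $\nabla\pi^\beta$ lies in the span of $\{\nabla\pi^x:x\in R\}$. This means that the ICTRs on $R$ locally determine the ICTR on $\beta$ (Appendix D). The rank is that of the Jacobian of $(\pi^\beta)_{\beta\in B}$.

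### 2.2 Problem Formalization

To exclude memorization, we test each topic with that topic removed from the repeated set:
$$f_\beta(R)=\mathbf 1[\beta\in\mathrm{cl}(R\setminus\{\beta\})],\qquad X(R)=\frac1n\sum_{\beta\in B}f_\beta(R).$$
The *learning curve* and its variance across runs are
$$\theta(p)=\mathbb E X(R_p),\qquad V(p)=\operatorname{Var}X(R_p).$$
By symmetry, $\theta(p)=\mathbb Ef_\beta(R_p)$ for every $\beta$.

Fix $0<\varepsilon<1/2$. An *$\varepsilon$-window* is an interval $[p_1,p_2]\subset(0,1/2]$, with $p_1<p_2$, on which $\varepsilon\le\theta\le1-\varepsilon$. Its width and integrated variance are
$$w=\log\frac{p_2}{p_1},\qquad \nu=\int_{p_1}^{p_2}V(p)\,\frac{dp}{p}.$$
Each jump of $p\mapsto X(R_p)$ is caused by one new repeated topic. Let $J$ be the expected size of the largest jump in the window.

A learner is gradual if it crosses a wide window by small steps. The phenomenon to explain is therefore the following.

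**Hypothesis 1.** *There is no sequence of closure learners and $\varepsilon$-windows with $M\to\infty$, $J\to0$, and $w$ bounded away from zero.*

## 3 Theoretical Support

The hypothesis holds in a quantitative form.

**Theorem 1.** *For each $\varepsilon$ there is a constant $C$, depending only on $\varepsilon$, such that every $\varepsilon$-window of every closure learner satisfies*
$$J+\frac1M\;\ge\;\nu+\frac1M\;\ge\;\exp\!\left(-\frac{C}{w^3}\right).\tag{1}$$

For rank learners the variance is automatically small, and the threshold can be computed.

**Theorem 2.** *Consider a sequence of rank learners with ranks $k$, such that $M\to\infty$, $k\to\infty$ and $k/n\to0$. For every fixed $0<\eta<1$,*
$$\theta\big((1-\eta)k/n\big)\to0,\qquad \theta\big((1+\eta)k/n\big)\to1.\tag{2}$$

Full proofs are in Appendices A and B.

*Proof Sketch.* Add a small set $S$ to the repeated topics. If $S$ was already mastered, nothing changes. By the Harris inequality, planting $S$ therefore helps a target $\beta$ no more than conditioning on mastery of $S$ does. The effect of this conditioning is bounded by covariances between $\beta$ and the members of $S$ (Proposition 1). Global hypercontractivity turns small planting effects into small low-degree Fourier weight.

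This looks circular, because covariances are themselves bounded by Fourier weight. The geometry of tuples breaks the circle (Proposition 2). At a typical distance, covariance is controlled by $V$. At any large distance, it comes almost entirely from repeated topics at a typical distance. At a small distance, it comes almost entirely from repeated topics at a large distance. Three rounds thus show that $f_\beta$ has almost no low-degree weight, which makes $\theta$ steep.

For Theorem 2, matroid dependence is symmetric: $y$ is pivotal for $\beta$ exactly when $\beta$ is pivotal for $y$. This bounds $\nu$ (Proposition 3). The area above the learning curve is $k/n$, which locates the step. ∎

## 4 Results & Discussions

**Reproducible generalization is sudden.** If independent runs give the same curve, in the sense that $\sup_pV(p)\to0$, then Theorem 1 forces $p_2/p_1\to1$ as $M\to\infty$. A vanishing relative increase in repeated topics takes the learner from an $\varepsilon$ fraction of topics to a $1-\varepsilon$ fraction.

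**A smooth average curve hides avalanches.** If $w$ stays bounded below, then $J\ge c>0$ for large $M$. With probability at least $c/2$, a run then contains one repeated topic that unlocks at least $cK^M/2$ others.

**High arity is necessary.** For every fixed $M\ge2$, the learner that recombines the subtopics it has seen is gradual and reproducible as $K\to\infty$. Its width is of order $1/\log M$ (Appendix C). So a logarithmic dependence on $M$ is unavoidable, and the exponent 3 in (1) cannot be lowered below 1.

**Similarity alone does not produce emergence.** The rule that masters the Hamming neighbors of repeated topics is monotone and symmetric, yet it stays gradual as $M\to\infty$. It violates only Assumption 2. By Theorem 1, no such rule remains gradual once it is iterated to a fixed point.

**For rank learners, architecture matters only through the rank.** Depth, window size and head count affect (2) only by changing $k$. For scores that are sums of interactions among at most $j$ slots,
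$$k=\sum_{i\le j}\binom Mi(K-1)^i,$$
and Theorem 2 applies whenever $1\le j\le(1-1/K-c)M$ for a fixed $c>0$.

The case $j=1$ is the discrete affine hull of Mahajan et al. (2025). They show, for large $K$, that $O(MK+K\log K)$ random combinations generate all of $B$ with any fixed probability below 1. Theorem 2 shows that almost all of $B$ arrives at $(1+o(1))M(K-1)$ combinations, and almost none earlier. At fixed $n$ this number decreases with $M$, in the direction observed in the source paper.

## 5 Conclusions

For closure learners on topics of high arity, abrupt generalization follows from the structure of the topics. Each such learner has a sharp threshold or macroscopic avalanches, however small the proportion of repeated topics. For rank learners the threshold is sharp and equals the rank.

## Limitations

The results are asymptotic in $M$ and make no numerical prediction at the arities $M\le4$ of the source experiments. Those experiments also use a fixed slot order and randomly drawn Markov chains, so Assumption 3 is an idealization. We do not prove that a particular SGD trajectory is a closure learner. For networks, Theorem 2 concerns local determination of ICTR, which does not by itself make ICTR high.

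Two mathematical questions remain. The best exponent in (1) lies between 1 and 3. Also, in the avalanche case we obtain a macroscopic jump with positive probability. We have not proved that almost every run passes all the way from $o(1)$ to $1-o(1)$ within a vanishing window, except for the rank learners of Theorem 2.

## References

A. Abedsoltan, H. Zhang, K. Wen, H. Lin, J. Zhang, and M. Belkin. 2025. Task generalization with autoregressive compositional structure: Can learning from $D$ tasks generalize to $D^T$ tasks? *ICML*.

Anonymous. On the in-context generation of language models. ACL submission.

B. Bollobás and A. Thomason. 1987. Threshold functions. *Combinatorica*, 7.

F. Cagnetta and C. L. Christensen. 2026. In-context learning before specialisation: Theory of learning in a solvable topic model. arXiv:2610.21901.

S. E. Fienberg and A. Rinaldo. 2012. Maximum likelihood estimation in log-linear models. *Annals of Statistics*, 40.

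E. Friedgut. 1999. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. *Journal of the AMS*, 12.

E. Friedgut and G. Kalai. 1996. Every monotone graph property has a sharp threshold. *Proceedings of the AMS*, 124.

T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56.

D. Helmbold, R. Sloan, and M. K. Warmuth. 1990. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5.

W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58.

P. Keevash, N. Lifshitz, E. Long, and D. Minzer. 2024. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 37. Theorem numbers follow arXiv:1906.05568.

S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. 2017. Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory*, 63.

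Y. M. Lu, M. Letey, J. A. Zavatone-Veth, A. Maiti, and C. Pehlevan. 2025. Asymptotic theory of in-context learning by linear attention. *PNAS*, 122.

E. S. Lubana, K. Kawaguchi, R. P. Dick, and H. Tanaka. 2025. A percolation model of emergence: Analyzing transformers trained on a formal language. *ICLR*.

D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja, and P. Vincent. 2025. Compositional risk minimization. *ICML*.

L. P. Natarajan and P. Krishnan. 2023. Berman codes: A generalization of Reed–Muller codes that achieve BEC capacity. *IEEE Transactions on Information Theory*, 69.

C. M. Newman. 1980. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74.

R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

A. Raventós, M. Paul, F. Chen, and S. Ganguli. 2023. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*.

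M. Talagrand. 1994. On Russo's approximate zero-one law. *Annals of Probability*, 22.

## A Lemmas

We use standard $p$-biased Fourier analysis (O'Donnell, 2014, Chapter 8). A function $h$ of $R_p$ has coefficients $\hat h(S)$ in the orthonormal basis
$$\chi_S(R)=\prod_{y\in S}\frac{\mathbf 1[y\in R]-p}{\sqrt{p(1-p)}}.$$
Write $D_yh(R)=h(R\cup\{y\})-h(R\setminus\{y\})$ and $D_T=\prod_{y\in T}D_y$. Then
$$\mathbb E(D_Th)^2=(p(1-p))^{-|T|}\sum_{S\supseteq T}\hat h(S)^2.\tag{3}$$
Russo's formula states that $\frac d{dp}\mathbb Eh=\sum_y\mathbb ED_yh$. Since $D_yf_\beta\in\{0,1\}$, it gives
$$\theta(p)(1-\theta(p))\le\sum_S|S|\hat f_\beta(S)^2=p(1-p)\theta'(p).\tag{4}$$
The Harris (1960) inequality states that two increasing functions of independent variables have nonnegative covariance.

**Lemma 1 (Keevash et al., 2024).** *Let $p\le1/2$. If $h$ has degree at most $s$ and $\mathbb E(D_Th)^2\le b$ for all $T$, including $T=\emptyset$, then $\|h\|_4^4\le5^{4s}b\|h\|_2^2$.*

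*Proof.* Their Theorem 1.3 states that if $\mathbb E(D_TH)^2\le b'$ for all $T$, then $\|\sum_S5^{-|S|}\hat H(S)\chi_S\|_4^4\le b'\|H\|_2^2$. Apply it to $H=\sum_S5^{|S|}\hat h(S)\chi_S$. By (3) we may take $b'=25^sb$, and $\|H\|_2^2\le25^s\|h\|_2^2$. ∎

The next lemma adapts the hypercontractive argument behind their Theorem 1.4 to a subset of the coordinates.

**Lemma 2.** *Let $p\le1/2$, and let $f$ be increasing and Boolean with $p\sum_y\mathbb ED_yf\le L$. Let $A\subseteq B$, and let $s\ge1$ be an integer. Suppose $\mathbb Ef(R_p\cup S)-\mathbb Ef(R_p)\le b$ for all $S\subseteq A$ with $|S|\le s$. Then*
$$\sum_{S\subseteq A,\ 1\le|S|\le s}\hat f(S)^2\le9^sb^{1/4}L.$$

*Proof.* Let $g=\mathbb E[f\mid R_p\cap A]$. This function is increasing, takes values in $[0,1]$, and has the same Fourier coefficients as $f$ on subsets of $A$.

Fix a nonempty $S\subseteq A$ with $|S|\le s$. Put $g_1(R)=g(R\cup S)$ and $g_0(R)=g(R\setminus S)$. By monotonicity,
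$$b\ge\mathbb Eg_1-\mathbb Eg\ge(1-p)^{|S|}\,\mathbb E(g_1-g_0).$$
The derivative $D_Sg$ is a sum of equally many positive and negative terms, each of size between $g_0$ and $g_1$. Hence $|D_Sg|\le2^s(g_1-g_0)$, and $\mathbb E(D_Sg)^2\le8^sb$.

For $y\in A$, let $h_y$ be the part of $D_yg$ of degree at most $s-1$, and let $m_y=\mathbb ED_yg=\mathbb ED_yf$. By (3), $\mathbb E(D_Th_y)^2\le8^sb$ for every $T$. Since $0\le D_yg\le1$, we have $\|h_y\|_2^2\le m_y$ and $\|D_yg\|_{4/3}\le m_y^{3/4}$. Hölder's inequality and Lemma 1 give
$$\|h_y\|_2^2=\langle h_y,D_yg\rangle\le5^s(8^sb\,m_y)^{1/4}m_y^{3/4}\le9^sb^{1/4}m_y.$$
The sum in the lemma is at most $p(1-p)\sum_{y\in A}\|h_y\|_2^2$, which finishes the proof. ∎

## B Complete Theoretical Results

In B.1–B.3, fix a closure learner and an $\varepsilon$-window. The letter $C$ denotes constants depending only on $\varepsilon$.

By (4), $\log\frac{\theta}{1-\theta}$ grows at rate at least 1 in $\log p$. Hence $w\le2\log(1/\varepsilon)$, and
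$$L:=\max(1,9/w)\le C/w.$$
We may assume
$$M\ge256,\qquad L/M\le\varepsilon/2,\tag{5}$$
since otherwise the term $1/M$ alone gives the second inequality of (1).

Split the window into thirds on the logarithmic scale. On each third, the averages of $p\theta'(p)$ and $V(p)$ are at most $3/w$ and $3\nu/w$. By Markov's inequality we can choose $q$ in the first third and $p$ in the last so that
$$q\theta'(q)\le L,\qquad p\theta'(p)\le L,\qquad V(p)\le L\nu.\tag{6}$$

Fix a target $\beta$, and define
$$c(x)=\operatorname{Cov}\big(f_\beta(R_p),f_x(R_q)\big).$$
This is nonnegative by Harris's inequality, and depends only on $d(\beta,x)$. Below, $\hat f_\beta$ is taken at density $p$ and $\hat f_x$ at density $q$. Independence of the labels gives
$$c(x)=\sum_{S\ne\emptyset}\tau^{|S|}\hat f_\beta(S)\hat f_x(S),\qquad\tau=\sqrt{\frac{q(1-p)}{p(1-q)}}\le e^{-w/6}\le e^{-1/L}.\tag{7}$$
Here $\tau$ is the correlation between $\mathbf 1[U_y\le p]$ and $\mathbf 1[U_y\le q]$.

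### B.1 Property of planted topics

**Proposition 1.** *For every $S\subseteq B\setminus\{\beta\}$,*
$$\mathbb Ef_\beta(R_p\cup S)-\theta(p)\le(2/\varepsilon)^{|S|}\sum_{x\in S}\left(c(x)+\frac LM\right).$$

*Proof.* For $x\in S$, let $g_x=f_x(R_q\setminus\{\beta\})$. The influence $\mathbb ED_yf_x(R_q)$ is constant on each Hamming sphere around $x$. Every sphere of radius $1,\dots,M$ has at least $M$ points. Therefore
$$0\le\mathbb E[f_x(R_q)-g_x]=q\,\mathbb ED_\beta f_x(R_q)\le L/M.$$
Since $g_x\le f_x(R_q)$, it follows that
$$\mathbb Eg_x\ge\varepsilon/2,\qquad\operatorname{Cov}(f_\beta(R_p),g_x)\le c(x)+L/M.$$

Put $g=\prod_{x\in S}g_x$. All these functions are increasing in the variables $-U_y$, so Harris's inequality gives $\mathbb Eg\ge(\varepsilon/2)^{|S|}$.

If $g=1$, then $S\subseteq\mathrm{cl}(R_p\setminus\{\beta\})$. Assumptions 1 and 2 then imply $f_\beta(R_p\cup S)=f_\beta(R_p)$. Using Harris's inequality again,
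$$\mathbb Ef_\beta(R_p\cup S)\,\mathbb Eg\le\mathbb E[f_\beta(R_p\cup S)g]=\mathbb E[f_\beta(R_p)g]=\theta(p)\,\mathbb Eg+\operatorname{Cov}(f_\beta(R_p),g).\tag{8}$$

Finally, $\sum_xg_x-\prod_xg_x$ is nondecreasing in each $g_x$. As in Newman (1980), this gives $\operatorname{Cov}(f_\beta(R_p),g)\le\sum_x\operatorname{Cov}(f_\beta(R_p),g_x)$. Divide (8) by $\mathbb Eg$. ∎

### B.2 Property of topic covariances

Let $\rho(d)=1-\frac{Kd}{(K-1)M}$, which vanishes at the mean distance between two random topics. Define
$$A_1=\{y:|\rho(d(\beta,y))|\le M^{-1/4}\},\qquad A_2=\{y:d(\beta,y)\ge M^{3/4}\},\qquad A_3=B\setminus\{\beta\}.$$
By (5) and $K\ge3$, points of $A_1$ lie at distance at least $M/2$ from $\beta$. Thus $A_1\subseteq A_2\subseteq A_3$. Put
$$W_i=\sum_{\emptyset\ne S\subseteq A_i}\tau^{2|S|}\hat f_\beta(S)^2.$$

**Proposition 2.** *The following bounds hold.*

1. *If $x\in A_1$, then $c(x)\le\sqrt{V(p)}+CM^{-1/4}$.*
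2. *If $x\in A_2$, then $c(x)\le\sqrt{W_1}+C\sqrt L\,M^{-1/8}$.*
3. *If $x\in A_3\setminus A_2$, then $c(x)\le\sqrt{W_2}+C\sqrt L\,M^{-1/8}$.*

*Proof.* Write $d=d(\beta,x)$, and let $\Delta$ be the set of $d$ slots where $\beta$ and $x$ differ.

*Part 1.* Let $P_d$ average a function on $B$ over spheres of radius $d$. Put $\varphi(z)=f_z(R_p)-\theta(p)$ and $\psi(z)=f_z(R_q)-\theta(q)$. By symmetry, $c(x)=\mathbb E\langle\varphi,P_d\psi\rangle$, where $B$ carries the uniform probability measure. The constant components contribute $\operatorname{Cov}(X(R_p),X(R_q))\le\sqrt{V(p)}$. Since $|\varphi|,|\psi|\le1$, it remains to bound the other eigenvalues of $P_d$.

Identify $B$ with $\mathbb Z_K^M$. A character supported on $j\ge1$ slots has eigenvalue
$$\lambda_j=\mathbb E\left(-\frac1{K-1}\right)^{I},$$
where $I$ counts how many of $j$ slots, drawn without replacement, fall in $\Delta$.

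With replacement, this expectation would equal $\rho(d)^j$. The two sampling laws differ by at most $j^2/(2M)$ in total variation. For $j\le M^{1/4}$ we therefore get
$$|\lambda_j|\le|\rho(d)|+j^2/M\le2M^{-1/4}.$$

For $j>M^{1/4}$, we use that sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). This gives
$$|\lambda_j|\le\mathbb E2^{-I}\le\left(1-\frac d{2M}\right)^j\le(3/4)^j\le CM^{-1/4}.$$

*A common estimate.* Call a set $Z$ *$\gamma$-thin at $z$* if it contains at most a $\gamma$ fraction of each sphere of positive radius around $z$. Influences are constant on these spheres. So for $z\in\{\beta,x\}$, equations (4) and (6) give
$$\sum_{S\cap Z\ne\emptyset}\hat f_z(S)^2\le\sum_{y\in Z}\sum_{S\ni y}\hat f_z(S)^2\le\gamma L.$$
Suppose $B\setminus A_i\subseteq Z_\beta\cup Z_x$, where $Z_\beta$ is $\gamma$-thin at $\beta$ and $Z_x$ is $\gamma$-thin at $x$. Every $S$ in (7) lies in $A_i$, meets $Z_\beta$, or meets $Z_x$. Cauchy–Schwarz on these three classes yields
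$$c(x)\le\sqrt{W_i}+2\sqrt{\gamma L}.\tag{9}$$
We now construct such sets with $\gamma=O(M^{-1/4})$.

*Part 2.* Define
$$\Phi(y)=\sum_{m\in\Delta}\left(\mathbf 1[y_m=\beta_m]-\frac{\mathbf 1[y_m\ne x_m]}{K-1}\right).$$
On every sphere around $x$, its mean is zero. On the sphere of radius $r$ around $\beta$, each $m\in\Delta$ has $\Pr(y_m=\beta_m)=1-r/M$ and $\Pr(y_m=x_m)=r/(M(K-1))$. The mean there is
$$d\,\rho(r)\,\frac{K-2}{K-1}.$$

On each of these spheres the variance of $\Phi$ is at most $2d$. To see this, condition on the set $E$ of slots where $y$ differs from the center. The $d$ summands become independent and lie in $[-1,1]$, so the conditional variance is at most $d$. The conditional mean is affine in $|E\cap\Delta|$ with slope of absolute value at most 2, and $\operatorname{Var}|E\cap\Delta|\le d/4$.

Set $b=dM^{-1/4}/4$, and take
$$Z_x=\{y:|\Phi(y)|>b\},\qquad Z_\beta=\{y\notin A_1:|\Phi(y)|\le b\}.$$
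These sets cover $B\setminus A_1$. On a sphere around $\beta$ outside $A_1$, the mean of $\Phi$ has absolute value at least $2b$, because $K\ge3$. By Chebyshev's inequality, both sets are thin with $\gamma=2d/b^2\le32M^{-1/4}$. Apply (9) with $i=1$.

*Part 3.* Fix a slot $m\in\Delta$, and take
$$Z_\beta=\{y\notin A_2:y_m\ne\beta_m\},\qquad Z_x=\{y\notin A_2:y_m=\beta_m\}.$$
Exactly an $r/M$ fraction of a sphere of radius $r$ differs from its center in slot $m$. So $Z_\beta$ is $M^{-1/4}$-thin at $\beta$. Every point of $Z_x$ differs from $x$ in slot $m$ and lies within distance $2M^{3/4}$ of $x$. So $Z_x$ is $2M^{-1/4}$-thin at $x$. Apply (9) with $i=2$. ∎

### B.3 Property of the learning curve

*Proof of Theorem 1.* By (3), $V(t)\le t\sum_y\mathbb E(D_yX(R_t))^2$. Hence
$$\nu\le\int_{p_1}^{p_2}\sum_y\mathbb E(D_yX(R_t))^2\,dt.$$
The right side is the expected sum of the squared jumps in the window. The jumps are nonnegative and total at most 1, so $\nu\le J$.

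For the second inequality, let $\delta=\nu+1/M$. We may assume $\delta\le1$. Put
$$\Gamma_i=\max_{x\in A_i}c(x)+\frac LM,\qquad\kappa=\log\big(9(4/\varepsilon)^{1/4}\big).$$
By Proposition 1, planting at most $s$ points of $A_i$ raises $\mathbb Ef_\beta$ by at most $(4/\varepsilon)^s\Gamma_i$. Lemma 2 then gives, for every integer $s\ge1$,
$$\sum_{S\subseteq A_i,\ 1\le|S|\le s}\hat f_\beta(S)^2\le Le^{\kappa s}\Gamma_i^{1/4}.\tag{10}$$
Together with (7), this shows $W_i\le Le^{\kappa s}\Gamma_i^{1/4}+e^{-2s/L}$. We claim that
$$W_i\le2L\,\Gamma_i^{2a},\qquad a=\frac1{16\kappa L}.\tag{11}$$
Write $\Gamma_i=e^{-u}$. If $u\ge8\kappa$, take $s=\lfloor u/(8\kappa)\rfloor\ge u/(16\kappa)$. The two terms are then at most $Le^{-u/8}$ and $e^{-2au}$, and (11) follows. If $u<8\kappa$, the right side of (11) exceeds $2/e$, whereas $W_i\le1/4$.

Now apply the three parts of Proposition 2 in order, using (6) for the first and (11) for the other two. Since $(CL)^a$ is bounded by a constant, we obtain
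$$\Gamma_1\le CL\,\delta^{1/4},\qquad\Gamma_2\le CL\,\delta^{a/4},\qquad\Gamma_3\le CL\,\delta^{a^2/4}.\tag{12}$$

The function $f_\beta$ depends only on coordinates in $A_3$. By (4), (6) and (10),
$$\varepsilon/2\le\operatorname{Var}f_\beta(R_p)\le Le^{\kappa s}\Gamma_3^{1/4}+L/s.$$
Taking $s=\lceil4L/\varepsilon\rceil$ gives $\Gamma_3\ge e^{-CL}$. Comparison with (12) yields
$$\log(1/\delta)\le CL/a^2\le CL^3\le C/w^3.\qquad∎$$

**Remark.** Assumption 2 enters only through the first equality in (8), so it can be relaxed. Suppose that for all $S\subseteq B\setminus\{\beta\}$ and all $p$ in the window,
$$\Pr\big(S\subseteq\mathrm{cl}(R_p\setminus\{\beta\}),\ f_\beta(R_p\cup S)>f_\beta(R_p)\big)\le\xi|S|.$$
Then Proposition 1 holds with $L/M+\xi$ in place of $L/M$. The same proof gives $\nu+\xi+1/M\ge e^{-C/w^3}$.

### B.4 Property of rank learners

Let $\mathrm{rk}$ be the matroid's rank function. Then $f_\beta=1-D_\beta\mathrm{rk}$, and consequently
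$$D_yf_\beta=D_\beta f_y.\tag{13}$$

**Proposition 3.** *Every $\varepsilon$-window of a rank learner with $np_1\ge8$ satisfies $\nu\le34(np_1)^{-1/3}$.*

*Proof.* Let $N_y(t)=\sum_\beta D_\beta f_y(R_t)$ be the number of topics pivotal for $y$, and let $H_y=\int_0^1N_y(t)\,dt$. Neither depends on $U_y$. We first show that $\mathbb EH_y^2\le8$.

Split $N_y=N^-+N^+$ according to whether $f_y(R_t)$ is 0 or 1. While it is 0, each pivotal topic is absent and arrives at rate $1/(1-t)\ge1$. The function $f_y(R_t)$ switches at most once, so
$$\mathbb E\left[\int_s^1N^-(t)\,dt\ \Big|\ R_s\right]\le1.$$
It follows that
$$\mathbb E\left(\int_0^1N^-\right)^2=2\int_0^1\mathbb E\left[N^-(s)\int_s^1N^-(t)\,dt\right]ds\le2.$$
In reversed time, present topics leave at rate $1/t\ge1$, so the same bound holds for $N^+$. Hence $\mathbb EH_y^2\le8$.

For $u<v$, let $Y=\frac1{v-u}\int_u^vX(R_t)\,dt$. By (13), $D_yX(R_t)=N_y(t)/n$. Resampling $U_y$ therefore changes $Y$ by at most $H_y/(n(v-u))$. It changes nothing unless the old or the new label is at most $v$, an event of probability at most $2v$ that is independent of $H_y$. The Efron–Stein inequality bounds a variance by half the sum of the expected squared resampling changes, so
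$$\operatorname{Var}Y\le\frac{8v}{n(v-u)^2}.$$

Set $\zeta=(np_1)^{-1/3}\le1/2$ and $v=e^\zeta u$, where $u\in[p_1,p_2]$. Since $X(R_u)\le Y\le X(R_v)$,
$$V(u)\le2\,\mathbb E(Y-X(R_u))^2+2\operatorname{Var}Y\le2\big(\theta(e^\zeta u)-\theta(u)\big)+\frac{32}{\zeta^2un}.$$
Integrating against $du/u$ gives $\nu\le2\zeta+32/(\zeta^2np_1)=34\zeta$. ∎

*Proof of Theorem 2.* Russo's formula for $\mathrm{rk}$ gives
$$k=n\int_0^1(1-\theta(t))\,dt.$$
This is the area identity used by Kudekar et al. (2017). Since $\theta$ is increasing, it implies $k\ge np(1-\theta(p))$.

The set $R_t$ stochastically contains the union of $\lfloor t/p\rfloor$ independent copies of $R_p$. As in Bollobás and Thomason (1987), this gives $1-\theta(t)\le(1-\theta(p))^{\lfloor t/p\rfloor}$. Integrating, we get $k\,\theta(p)\le np$. Thus
$$1-\frac k{np}\le\theta(p)\le\frac{np}k.\tag{14}$$

Fix $\varepsilon$, and let $p_1,p_2$ solve $\theta(p_1)=\varepsilon$ and $\theta(p_2)=1-\varepsilon$. By continuity and (14), they exist far enough along the sequence and satisfy
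$$\varepsilon\le\frac{np_1}k\le\frac1{1-\varepsilon},\qquad1-\varepsilon\le\frac{np_2}k\le\frac1\varepsilon.$$
In particular, $p_2\to0$ and $np_1\to\infty$. Proposition 3 gives $\nu\to0$, and Theorem 1 gives $p_2/p_1\to1$.

For $\varepsilon$ small relative to $\eta$, we therefore eventually have
$$(1-\eta)k/n<p_1<p_2<(1+\eta)k/n.$$
Since $\varepsilon$ can be arbitrarily small, (2) follows. ∎

## C Transition Width

**Bounded arity.** Let $\mathrm{cl}(R)$ consist of the topics $\beta$ such that, for each slot $m$, some member of $R$ agrees with $\beta$ in slot $m$. This is a closure learner. A new repeated topic can only unlock topics that share a subtopic with it, so $J\le M/K$.

Fix $M\ge2$, put $p=t/K^{M-1}$, and let $K\to\infty$. With probability tending to 1, no repeated topic agrees with a given $\beta$ in two or more slots. Hence $\theta(p)\to(1-e^{-t})^M$, a gradual curve.

As $M\to\infty$, this curve reaches level $u$ at $t=\log M-\log\log(1/u)+o(1)$. Its full $\varepsilon$-window has width $w=\Theta(1/\log M)$. Taking $K$ large enough in terms of $M$ gives $J+1/M\le2/M\le e^{-c/w}$ for some $c>0$ depending on $\varepsilon$.

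**Avalanches do occur.** Let $K=3$. Put $\mathrm{cl}(R)=B$ if $R$ contains two topics at distance 1, and $\mathrm{cl}(R)=R$ otherwise. At $p=t/\sqrt{nM}$, the number of such pairs is asymptotically Poisson with mean $t^2$. So $\theta(p)\to1-e^{-t^2}$ as $M\to\infty$, and the terms $J$ and $\nu$ cannot be removed from (1).

**Dropping hypotheses.** Each rule below has a window of constant width and $J\to0$ as $M\to\infty$.

| Rule | Hypothesis that fails | $\theta(p)$ | Bound on $J$ |
|---|---|---|---|
| Add the Hamming neighbors of $R$ | Idempotence | $1-(1-p)^{M(K-1)}$ | $M(K-1)/n$ |
| Add topics whose first subtopic occurs first in a member of $R$, with $K\to\infty$ | Symmetry between slots | $1-(1-p)^{n/K-1}$ | $1/K$ |
| Add the antipodes of $R$, with $K=2$ | $K\ge3$ | $p$ | $1/n$ |

## D Analytic Networks as Rank Learners

Use the symmetric data of Section 2.1.2, with a fixed number of shots. Let $\omega\in\mathbb R^P$ be the weights of a Transformer built from analytic operations, such as softmax, SiLU and RMSNorm with a positive stabilizer. Each $\pi^\beta(\omega)$ is a polynomial in finitely many next-token probabilities, so it is analytic.

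Each minor of the Jacobian of $(\pi^\beta)_{\beta\in B}$ either vanishes identically or vanishes only on a closed null set. Outside the finite union of these null sets,
$$\mathrm{rk}(A)=\dim\operatorname{span}\{\nabla\pi^x(\omega):x\in A\}$$
does not depend on $\omega$, for any $A\subseteq B$. This defines a matroid.

Each $g\in G$ permutes the embedding and output parameters, with $\pi^{g\beta}(g\omega)=\pi^\beta(\omega)$. Hence $\mathrm{rk}(gA)=\mathrm{rk}(A)$, and the matroid is $G$-invariant.

Near a generic $\omega$, the weights with the same ICTRs on $R$ form a manifold, by the constant rank theorem. Its tangent space is the orthogonal complement of $\{\nabla\pi^x:x\in R\}$. Therefore $\pi^\beta$ is locally constant on this manifold exactly when $\beta\in\mathrm{cl}(R)$.
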